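# A Short Proof of the Convergence of Linear Programming Based Near Optimal Controls for a Discounted Optimal Control Problem in Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaitsgory, Parkinson and Shvartsman studied a deterministic discounted optimal control problem in discrete time with compact state and control sets. They showed that the feedbacks built from solutions of finite dimensional approximations of the dual linear program generate processes that converge to an optimal one. Their main assumptions are that the primal linear program has a unique solution and that, near the optimal trajectory, the feedbacks are uniquely defined and uniformly Lipschitz. We keep these assumptions, drop three auxiliary ones, and give a short self-contained proof. It rests on an explicit penalty function and a convex combination of two test functions, and it uses no separation theorem, weak\* convergence or extreme points. We also derive the optimality conditions of the same authors, correcting one of them.

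## 1. Introduction and Preliminaries

It is known that a deterministic discounted optimal control problem in discrete time has, up to normalization, the same value as an infinite dimensional linear programming (IDLP) problem and a dual max-min problem [5]. Gaitsgory, Parkinson and Shvartsman [6] used solutions of finite dimensional restrictions of the max-min problem to construct feedback controls. Their main convergence result, [6, Theorem 4.1], says that under uniqueness and Lipschitz assumptions these controls become optimal as the dimension grows. The purpose of the present paper is to give a simpler proof of this theorem.

Linear programming formulations of optimal control problems have a large literature (see, e.g., [7], [11], [13] and the references there). The continuous time version of the construction considered here is treated in [7] and [8]. Performance bounds of a different kind for feedbacks built from approximate value functions can be found in [9] and, for finite Markov decision processes, in [12].

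The only earlier proof of [6, Theorem 4.1] known to us is the original one. It passes through a sequence of semi-infinite linear programs and studies their duality, their extreme points and the weak\* convergence of their solutions. We avoid these programs. The idea is that a process which stays away from a point of the optimal process costs strictly more than the optimum, and that a single test function certifies this. If a solution of the restricted max-min problem had no active constraint near that point, then mixing it with the test function would improve it.

The setting is that of [6]. The control system is

$$
y(t+1)=f(y(t),u(t)),\quad y(0)=y_0,\quad y(t)\in Y,\quad u(t)\in U(y(t)),\qquad t\in\mathcal T:=\{0,1,\dots\}. \tag{1}
$$

Here $Y\subset\mathbb R^m$ is compact, $y_0\in Y$, and $(U_0,d)$ is a compact metric space. The map $U(\cdot)$ is upper semicontinuous with compact values in $U_0$, and $f:\mathbb R^m\times U_0\to\mathbb R^m$ is continuous. Put

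$$
A(y):=\{u\in U(y)\mid f(y,u)\in Y\},\qquad G:=\{(y,u)\mid y\in Y,\ u\in A(y)\}.
$$

The set $G$ is compact. As in [6], the following is assumed throughout.

**Assumption I.** *$A(y)\neq\emptyset$ for every $y\in Y$.*

A sequence $\omega=(y(\cdot),u(\cdot))$ satisfying (1) is an *admissible process*. Given a continuous real function $g$ and $\alpha\in(0,1)$, the optimal control problem is

$$
V(y_0):=\inf_{\omega\text{ admissible}}J(\omega),\qquad J(\omega):=\sum_{t=0}^\infty\alpha^t g(y(t),u(t)). \tag{2}
$$

For a bounded function $\psi:Y\to\mathbb R$ and $(y,u)\in G$, write

$$
g_\psi(y,u):=g(y,u)+\alpha\psi(f(y,u))-\psi(y)+(1-\alpha)\psi(y_0).
$$

The map $\psi\mapsto g_\psi$ is affine, it is unaffected by adding a constant to $\psi$, and $\sup_G|g_\psi-g_\varphi|\le 2\sup_Y|\psi-\varphi|$. Along an admissible process $\omega$ the terms containing $\psi$ telescope, so that

$$
\sum_{t=0}^\infty\alpha^t g_\psi(y(t),u(t))=J(\omega). \tag{3}
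$$

Let $LS$ be the class of bounded lower semicontinuous functions on $Y$, and let $\mathcal P(G)$ be the set of Borel probability measures on $G$. In this notation, the *max-min problem* of [6] is

$$
\mu^*(y_0):=\sup_{\psi\in LS}\ \inf_G g_\psi, \tag{4}
$$

and the *IDLP problem* is

$$
g^*(y_0):=\inf_{\gamma\in W(y_0)}\int_G g\,d\gamma,\qquad
W(y_0):=\Big\{\gamma\in\mathcal P(G)\ \Big|\ \int_G g_\psi\,d\gamma=\int_G g\,d\gamma\ \ \forall\psi\in C(Y)\Big\}. \tag{5}
$$

The *discounted occupational measure* of an admissible process $\omega$ is

$$
\gamma_\omega:=(1-\alpha)\sum_{t=0}^\infty\alpha^t\delta_{(y(t),u(t))}.
$$

It satisfies $\int g\,d\gamma_\omega=(1-\alpha)J(\omega)$, and it belongs to $W(y_0)$ by (3).

The remaining sections are arranged as in [6]. Section 2 treats the optimality conditions and is not used later. Section 3 introduces the approximating problems. Section 4 contains the convergence theorem (Theorem 4.1), and Section 5 extends it to other feedbacks. No result of [5] or [6] is used in the proofs.

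We end this section with the lemma that supplies the test function, and with one consequence of it.

**Lemma 1.1.** *Let $K\subset G$ be closed and let $c\in\mathbb R$. Suppose that $J(\omega)>c$ for every admissible process $\omega$ that stays in $K$ (there may be none). Then there is $\varphi\in C(Y)$ such that $\inf_K g_\varphi>(1-\alpha)c$.*

**Proof.** We may assume that $K\ne\emptyset$. Let $\Omega:=K^{\mathcal T}$ be the set of all sequences $\omega=(y(\cdot),u(\cdot))$ in $K$, whether or not they obey the dynamics. It is compact in the topology of coordinatewise convergence. For $x\in Y$ and $\omega\in\Omega$, define $J(\omega)$ as in (2) and put

$$
P(x,\omega):=|x-y(0)|+\sum_{t=0}^\infty\alpha^{t+1}\,|f(y(t),u(t))-y(t+1)|.
$$

The series converge uniformly, so $J$ and $P$ are continuous. If $P(y_0,\omega)=0$, then $\omega$ is admissible and $J(\omega)>c$. Hence the increasing open sets

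$$
\{\omega\in\Omega\mid J(\omega)+kP(y_0,\omega)>c\},\qquad k=1,2,\dots,
$$

cover $\Omega$. By compactness one of them equals $\Omega$. With this $k$, define

$$
\varphi(x):=\min_{\omega\in\Omega}\{J(\omega)+kP(x,\omega)\}.
$$

Then $\varphi(y_0)>c$, and $\varphi$ is $k$-Lipschitz, being a minimum of $k$-Lipschitz functions.

Given $(y,u)\in K$ and $\omega\in\Omega$, let $\omega'\in\Omega$ consist of $(y,u)$ followed by $\omega$. Then

$$
\varphi(y)\le J(\omega')+kP(y,\omega')=g(y,u)+\alpha\big[J(\omega)+kP(f(y,u),\omega)\big].
$$

Minimizing over $\omega$ gives $\varphi(y)\le g(y,u)+\alpha\varphi(f(y,u))$. That is, $g_\varphi\ge(1-\alpha)\varphi(y_0)>(1-\alpha)c$ on $K$. $\square$

**Proposition 1.2** (cf. [5]). *We have $\mu^*(y_0)=g^*(y_0)=(1-\alpha)V(y_0)$. In particular, $\gamma_\omega$ solves (5) for every optimal process $\omega$.*

**Proof.** By (3), both $\mu^*(y_0)$ and $g^*(y_0)$ are at most $(1-\alpha)J(\omega)$ for every admissible $\omega$. Conversely, let $c<V(y_0)$ and take $\varphi$ from Lemma 1.1 with $K=G$. Then $\mu^*(y_0)>(1-\alpha)c$, and $\int g\,d\gamma=\int g_\varphi\,d\gamma>(1-\alpha)c$ for all $\gamma\in W(y_0)$. Now let $c\uparrow V(y_0)$. $\square$

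**Remark.** The device in Lemma 1.1 has well known antecedents. Clarke and Vinter [1] obtain Lipschitz verification functions in continuous time from penalized problems. Fathi and Pageault [3] obtain Lipschitz Lyapunov functions by minimizing the sum of the jumps of a pseudo-orbit. Minima of discounted sums over arbitrary sequences also represent the solutions of the discounted equation in discrete weak KAM theory [2]. What matters for us is that the device works on an arbitrary closed set $K$, with no viability assumption on $K$.

## 2. Necessary and Sufficient Optimality Conditions

A function $\psi\in LS$ is a *solution* of (4) if $\inf_G g_\psi=\mu^*(y_0)$. Put

$$
H_\psi(y):=\min_{u\in A(y)}\{g(y,u)+\alpha(\psi(f(y,u))-\psi(y))\}.
$$

The next statement is [6, Theorem 2.1] (see also [4]), except that (6) has been added to condition (ii). The example after the proof shows that (ii) is not sufficient without this addition.

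**Theorem 2.1.** *Let $\psi$ be a solution of (4). Each of the following conditions, imposed for all $t\in\mathcal T$, is necessary and sufficient for an admissible process $(y(\cdot),u(\cdot))$ to be optimal.*

(i) *The pair $(y(t),u(t))$ minimizes $g(y,u)+\alpha\psi(f(y,u))-\psi(y)$ over $G$. Equivalently, $y(t)$ minimizes $H_\psi-(1-\alpha)\psi$ over $Y$ and*

$$
u(t)\in\operatorname*{Argmin}_{u\in A(y(t))}\{g(y(t),u)+\alpha\psi(f(y(t),u))\}. \tag{6}
$$

(ii) *Inclusion (6) holds and*

$$
\psi(y(t))=V(y(t))+\psi(y_0)-V(y_0). \tag{7}
$$

*Moreover, every optimal process satisfies*

$$
H_\psi(y(t))-(1-\alpha)\psi(y(t))=(1-\alpha)(V(y_0)-\psi(y_0))\qquad\forall t\in\mathcal T. \tag{8}
$$

**Proof.** The assertions are unchanged when a constant is added to $\psi$, so assume that $\psi(y_0)=V(y_0)$. Put

$$
\Delta(y,u):=g(y,u)+\alpha\psi(f(y,u))-\psi(y),\qquad h(y):=\min_{u\in A(y)}\Delta(y,u)=H_\psi(y)-(1-\alpha)\psi(y).
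$$

Minimizing $\Delta$ first in $u$ and then in $y$ shows that the two forms of (i) agree. By Proposition 1.2, $\inf_G\Delta=0$. For an admissible process $\omega$ with any initial state $x\in Y$ in place of $y_0$, telescoping gives

$$
J(\omega)=\psi(x)+\sum_{t=0}^\infty\alpha^t\Delta(y(t),u(t)). \tag{9}
$$

Hence $0\le h\le V-\psi$ on $Y$. With $x=y_0$, (9) shows that a process is optimal if and only if $\Delta$ vanishes along it. This proves the claims about (i) and (8).

If the process is optimal, then (9), applied to its tail from time $t$, gives $V(y(t))\le\psi(y(t))$. So (7) holds, and (ii) follows. Conversely, (ii) gives

$$
0\le\Delta(y(t),u(t))=h(y(t))\le V(y(t))-\psi(y(t))=0
$$

for all $t$, so the process is optimal. $\square$

**Example.** In [6, Theorem 2.1], equality (7) alone is asserted to be sufficient for optimality. A special case of the example in [6, Section 2] shows that it is not. Take $Y=U(y)=[0,1]$, $f(y,u)=u$ and $g(y,u)=y$. Then $V(y)=y$, and $\psi=V$ solves (4). For this $\psi$, every admissible process satisfies (7). However, the control $u\equiv1$ has cost $y_0+\alpha/(1-\alpha)>V(y_0)$.

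## 3. The $N$-Approximating Max-Min Problem

Following [6], fix functions $\phi_1\equiv1,\phi_2,\phi_3,\dots$ in $C(Y)$ with two properties:

(i) every finite collection of them is linearly independent on every nonempty open subset of $\mathbb R^m$ contained in $Y$;

(ii) their linear span is dense in $C(Y)$.

Let $D_N:=\operatorname{span}\{\phi_1,\dots,\phi_N\}$. The *$N$-approximating problem* is

$$
\mu_N^*(y_0):=\sup_{\psi\in D_N}\ \min_G g_\psi, \tag{10}
$$

and a *solution* of it is a function $\psi\in D_N$ attaining the supremum. By (3),

$$
\mu_N^*(y_0)\le(1-\alpha)V(y_0). \tag{11}
$$

Let $\mathcal R_{y_0}$ be the set of all states visited by admissible processes. The following existence statement is [6, Proposition 5]. We include a direct proof for completeness.

**Proposition 3.1.** *Problem (10) has a solution for every $N$, provided that*

$$
\operatorname{int}(\operatorname{cl}\mathcal R_{y_0})\ne\emptyset. \tag{12}
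$$

**Proof.** Let $M:=\max_G|g|$. Constants belong to $D_N$ and do not affect $g_\psi$. It is therefore enough to maximize the continuous function $\psi\mapsto\min_G g_\psi$ over the closed set

$$
S:=\{\psi\in D_N\mid \psi(y_0)=0,\ g_\psi\ge-M\text{ on }G\},
$$

which contains $0$. We show that $S$ is bounded, and hence compact.

For $\psi\in S$ and any admissible process,

$$
\alpha^s\psi(y(s))-\alpha^{s+1}\psi(y(s+1))\le2M\alpha^s\qquad\forall s\in\mathcal T.
$$

Summing separately over $s<t$ and over $s\ge t$ gives $\alpha^t|\psi(y(t))|\le 2M/(1-\alpha)$. Thus $S$ is bounded at each point of $\mathcal R_{y_0}$.

By continuity, (12) and property (i), only the zero element of $D_N$ vanishes on $\mathcal R_{y_0}$. So the evaluations at points of $\mathcal R_{y_0}$ span the dual of the finite dimensional space $D_N$. It follows that $S$ is bounded. $\square$

## 4. Construction of Near Optimal Controls

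For each $N$, let $\psi^N$ be a solution of (10). Condition (12) is needed only to guarantee that one exists. For $y\in Y$, choose

$$
u^N(y)\in\operatorname*{Argmin}_{u\in A(y)}\{g(y,u)+\alpha\psi^N(f(y,u))\}=\operatorname*{Argmin}_{u\in A(y)}\,g_{\psi^N}(y,u). \tag{13}
$$

The trajectory generated by this feedback and its cost are given by

$$
y^N(0)=y_0,\quad y^N(t+1)=f\big(y^N(t),u^N(y^N(t))\big),\qquad V^N(y_0):=\sum_{t=0}^\infty\alpha^tg\big(y^N(t),u^N(y^N(t))\big). \tag{14}
$$

Balls in the state space are understood relative to $Y$.

**Theorem 4.1.** *Suppose that problem (5) has a unique optimal solution. Let $\bar\omega=(\bar y(\cdot),\bar u(\cdot))$ be an optimal process, and suppose that each $\bar y(t)$ is the center of an open ball $Q_t$ such that, for all sufficiently large $N$:*

(a) *the minimizer in (13) is unique for every $y\in Q_t$;*

(b) *$u^N$ is Lipschitz on $Q_t$, with a constant $L_t$ that does not depend on $N$.*

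*Then, as $N\to\infty$,*

$$
u^N(y^N(t))\to\bar u(t)\quad\text{and}\quad y^N(t)\to\bar y(t)\quad\forall t\in\mathcal T,\qquad V^N(y_0)\to V(y_0). \tag{15}
$$

Together with Proposition 3.1, this contains [6, Theorem 4.1]. That theorem makes three further assumptions: $f$ and $g$ are Lipschitz, $L_t$ does not depend on $t$, and $y^N(t)\in Q_t$ for all $t$ when $N$ is large.

The proof follows two short propositions. In both, (5) is assumed to have a unique optimal solution, $\bar\omega$ is an optimal process, $t\in\mathcal T$ and $r>0$ are fixed, and

$$
B:=\{(y,u)\in G\mid |y-\bar y(t)|+d(u,\bar u(t))\le r\}.
$$

**Proposition 4.2.** *There are $N_0$ and $\varphi\in D_{N_0}$ such that*

$$
g_\varphi>(1-\alpha)V(y_0)\quad\text{on }G\setminus B. \tag{16}
$$

**Proof.** By Proposition 1.2 and uniqueness, every optimal process has the occupational measure $\gamma_{\bar\omega}$. This measure has an atom at $(\bar y(t),\bar u(t))$, so every optimal process visits that point. Consequently, $J(\omega)>V(y_0)$ for every admissible process $\omega$ that stays in the closed set

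$$
K:=\{(y,u)\in G\mid |y-\bar y(t)|+d(u,\bar u(t))\ge r\}\supset G\setminus B.
$$

Lemma 1.1 gives $\varphi\in C(Y)$ with $\inf_Kg_\varphi>(1-\alpha)V(y_0)$. This inequality survives a small uniform perturbation of $\varphi$. By density, we may therefore take $\varphi$ in some $D_{N_0}$. $\square$

**Proposition 4.3.** *For every $N\ge N_0$, the minimum of $g_{\psi^N}$ over $G$ is attained at some point of $B$.*

**Proof.** Suppose not. Then $g_{\psi^N}>\mu_N^*(y_0)$ on $B$, while $g_{\psi^N}\ge\mu_N^*(y_0)$ on $G$. For $\varepsilon\in(0,1)$, put $\psi:=(1-\varepsilon)\psi^N+\varepsilon\varphi\in D_N$, so that

$$
g_\psi=(1-\varepsilon)g_{\psi^N}+\varepsilon g_\varphi .
$$

On $G\setminus B$ we have $g_\psi>\mu_N^*(y_0)$ for every such $\varepsilon$, by (16) and (11). On the compact set $B$ the same inequality holds when $\varepsilon$ is small. For such $\varepsilon$ we get $\min_Gg_\psi>\mu_N^*(y_0)$, which contradicts (10). $\square$

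**Proof of Theorem 4.1.** Fix $t$, and let $r>0$ be smaller than the radius of $Q_t$. For large $N$, Proposition 4.3 gives a point $(y,u)\in B$, depending on $N$, that minimizes $g_{\psi^N}$ over $G$. In particular, $u$ minimizes $g_{\psi^N}(y,\cdot)$ over $A(y)$. Since $y\in Q_t$, assumption (a) shows that

$$
\text{for all large }N,\text{ there is }(y,u)\in B\text{ with }u=u^N(y). \tag{17}
$$

We prove the first two limits in (15) by induction on $t$. Suppose that $y^N(t)\to\bar y(t)$, which is trivially true for $t=0$. Then $y^N(t)\in Q_t$ for large $N$, and (17) and (b) give

$$
d\big(u^N(y^N(t)),\bar u(t)\big)\le d\big(u^N(y^N(t)),u^N(y)\big)+d(u,\bar u(t))\le L_t\big(|y^N(t)-\bar y(t)|+r\big)+r.
$$

Letting $N\to\infty$ and then $r\to0$, we obtain $u^N(y^N(t))\to\bar u(t)$. Continuity of $f$ now gives $y^N(t+1)\to\bar y(t+1)$, which completes the induction.

The last limit in (15) follows because $J$ is continuous on $G^{\mathcal T}$ with respect to coordinatewise convergence. $\square$

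## 5. A Variant of Theorem 4.1 for Other Feedbacks

In [6, Section 6], the feedback is instead read off from a solution of the semi-infinite linear program

$$
\min_{\gamma\in W_N(y_0)}\int_Gg\,d\gamma,\qquad W_N(y_0):=\Big\{\gamma\in\mathcal P(G)\ \Big|\ \int_Gg_\psi\,d\gamma=\int_Gg\,d\gamma\ \ \forall\psi\in D_N\Big\}. \tag{18}
$$

The same test function handles this case. For finitely supported $\gamma^N$, the next statement gives [6, Theorem 6.1].

**Theorem 5.1.** *For each $N$, let $\gamma^N$ solve (18), and let $u^N$ be a selection of $A(\cdot)$ whose graph contains the support of $\gamma^N$. Define $y^N$ and $V^N$ by (14). Suppose that (5) has a unique optimal solution. Let $(\bar y(\cdot),\bar u(\cdot))$ be an optimal process such that condition (b) of Theorem 4.1 holds on some open balls $Q_t$ centered at $\bar y(t)$. Then (15) holds.*

**Proof.** Fix $t$ and $r$, and take $N_0$ and $\varphi$ from Proposition 4.2, which does not involve $\psi^N$. Since $W(y_0)\subset W_N(y_0)$, for $N\ge N_0$ we have

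$$
\int_Gg_\varphi\,d\gamma^N=\int_Gg\,d\gamma^N\le g^*(y_0)=(1-\alpha)V(y_0).
$$

By (16), the support of $\gamma^N$ must meet $B$. This gives (17), and the rest of the proof of Theorem 4.1 uses only (17) and (b). $\square$

**Remark.** We close by comparing the two proofs of Theorem 4.1. Three ingredients are taken from [6]: the telescoping identity (3), the observation that the unique solution of (5) charges every point of the optimal process, and the plan of deducing convergence from (17) and the Lipschitz property of $u^N$.

The difference lies in how (17) is reached. The argument of [6] needs:

- the duality theorem of [5];
- strong duality between (10) and (18), proved by convex separation;
- convergence of the sets $W_N(y_0)$ and of the optimal measures, proved by weak\* compactness;
- the existence of extreme optimal solutions of (18) and a theorem representing them as finite combinations of Dirac measures;
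- complementary slackness and the portmanteau theorem.

Here all of this is replaced by Lemma 1.1, applied once to $G$ and once to $G$ with a ball removed, and by the convex combination in Proposition 4.3. The latter is an instance of the classical perturbation argument behind Kolmogorov's criterion for best uniform approximation [10]. Measures enter our proof of Theorem 4.1 only because its uniqueness hypothesis is stated in terms of them.

## References

[1] F. H. Clarke and R. B. Vinter, Local optimality conditions and Lipschitzian solutions to the Hamilton–Jacobi equation, *SIAM J. Control Optim.*, **21** (1983), 856–870.

[2] A. Davini, A. Fathi, R. Iturriaga and M. Zavidovique, Convergence of the solutions of the discounted equation: the discrete case, arXiv:1607.08295.

[3] A. Fathi and P. Pageault, Aubry–Mather theory for homeomorphisms, *Ergodic Theory Dynam. Systems*, **35** (2015), 1187–1207.

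[4] V. Gaitsgory, A. Parkinson and I. Shvartsman, Linear programming formulation of a discrete time infinite horizon optimal control problem with time discounting criterion, *Proc. 55th IEEE Conference on Decision and Control* (2016), 4481–4483.

[5] V. Gaitsgory, A. Parkinson and I. Shvartsman, Linear programming formulations of deterministic infinite horizon optimal control problems in discrete time, *Discrete Contin. Dyn. Syst. Ser. B*, **22** (2017), 3821–3838.

[6] V. Gaitsgory, A. Parkinson and I. Shvartsman, Linear programming based optimality conditions and approximate solution of a deterministic infinite horizon discounted optimal control problem in discrete time, arXiv:1711.00801. Statements and their numbers are quoted from the arXiv version.

[7] V. Gaitsgory and M. Quincampoix, Linear programming approach to deterministic infinite horizon optimal control problems with discounting, *SIAM J. Control Optim.*, **48** (2009), 2480–2512.

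[8] V. Gaitsgory, S. Rossomakhine and N. Thatcher, Approximate solution of the HJB inequality related to the infinite horizon optimal control problem with discounting, *Dyn. Contin. Discrete Impuls. Syst. Ser. B*, **19** (2012), 65–92.

[9] M. Jones and M. M. Peet, Polynomial approximation of value functions and nonlinear controller design with performance bounds, arXiv:2010.06828.

[10] A. N. Kolmogorov, A remark on the polynomials of P. L. Chebyshev deviating the least from a given function (in Russian), *Uspekhi Mat. Nauk*, **3** (1948), 216–221.

[11] J. B. Lasserre, D. Henrion, C. Prieur and E. Trélat, Nonlinear optimal control via occupation measures and LMI-relaxations, *SIAM J. Control Optim.*, **47** (2008), 1643–1666.

[12] S. Li, A. A. Cire, A. Diamant and V. Sarhangian, Dual-based weight selection for approximate linear programming, arXiv:2608.24629.

[13] R. Vinter, Convex duality and nonlinear optimal control, *SIAM J. Control Optim.*, **31** (1993), 518–538.
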